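# The Role of Prefix Trees and Hidden Dimension in the Convergence Rate of Autoregressive DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandran et al. [2025] prove that gradient descent on the unembedding matrix converges linearly for Direct Preference Optimization (DPO). Their theorem assumes that each response is one token and that the implicit rewards stay bounded during training. For longer responses the loss is non-convex, and they leave this case open. We prove global linear convergence for autoregressive responses of any length, from any initialization and with no assumption on the iterates. The rate depends on the comparison graph, the prefix tree of the responses and a restricted condition number of the hidden embeddings. It needs no lower bound on token probabilities, and the earlier theorem is a special case.

We also determine how wide the model must be. If each of the $V$ tokens occurs at most $k$ times, then for Gaussian or Gaussian-perturbed embeddings a hidden dimension of order $k\log V$ suffices. This order is optimal. Below a constant multiple of it, there are realizable datasets on which gradient descent from the reference policy stays trapped, although the embedding matrix has condition number close to one.

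## 1 Introduction

DPO [Rafailov et al., 2023] aligns a language model by fitting a Bradley-Terry model to preference data, with the log-likelihood ratio of a response serving as its reward. A language model produces that response one token at a time, and each token brings a new hidden embedding and a new softmax normalizer. When two responses are compared, the normalizers along their common prefix cancel. All later ones remain, with opposite signs for the two responses. They make the loss non-convex even when only the last layer is trained.

**Convergence Analysis of DPO** Shi et al. [2025] obtain rates for tabular softmax policies, and Nika et al. [2024] for policies that are log-linear in a feature of the whole response. Chandran et al. [2025], building on Vojnovic et al. [2020], train the unembedding matrix. For one-token responses and connected comparison graphs, their Theorem 3.3 gives error $\epsilon$ after

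$$O\left(\kappa(\mathbf X)^2\,\frac{\lambda_{\max}(\mathbf L)}{\lambda^+_{\min}(\mathbf L)}\,\frac{d^2}{c_\rho}\log\frac1\epsilon\right)\tag{1}$$

iterations, provided the rewards remain in $[-\rho,\rho]$. Here $\mathbf X$ holds the $d$-dimensional prompt embeddings, $\mathbf L$ is the comparison Laplacian, and $c_\rho$ is exponentially small in $\rho$. In all three models, reward differences are affine in the parameters.

### 1.1 Our Contributions

We keep the algorithm and the unembedding parameterization of Chandran et al. [2025], and allow responses to be token sequences.

1. **Convergence rates for autoregressive DPO** Theorem 3.4 gives global linear convergence whenever a restricted singular value of the embeddings is positive. It needs neither bounded iterates nor connected graphs. With two responses per prompt, length $H$ costs only a factor $O(H+1/\beta)$. Proposition 3.5 shows that the condition number in our bound is attained up to a constant.
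2. **Sufficient hidden dimension** The embeddings need not be linearly independent. Theorem 4.2 shows that $d=O(k\log V)$ suffices for randomly perturbed embeddings, simultaneously for all reference policies and preference labels. For $N$ tokens with balanced frequencies, this is $O(N\log V)$ parameters.
3. **Necessary hidden dimension** Theorem 4.3 shows that convergence to the optimum can fail when $d$ is a small multiple of $k\log V$. In particular, (1) has no extension to longer responses in terms of $\kappa(\mathbf X)$.

**Comparison with Related Work** Razin et al. [2025a, 2025b] compute the multi-token gradient for this parameterization, but the convergence theorem of the second paper assumes responses of length one. Han et al. [2026] allow nonlinear scores and prove statistical guarantees for the empirical minimizer, rather than for an algorithm that finds it. For a variant of DPO with general policies, Yang et al. [2026] obtain convergence to stationary points. This leaves the question:

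*When does gradient descent minimize the DPO loss of an autoregressive model, and how fast?*

We know of no earlier global linear rate or dimension threshold for this problem. Several of our tools are standard. Deriving a Polyak-Łojasiewicz (PL) inequality from a well-conditioned Jacobian follows Polyak [1963] and Liu et al. [2022]. The bound on logistic curvature is from Bach [2010]. Section 4.1 uses the null space and restricted eigenvalue arguments of sparse recovery [Cohen et al., 2009, Raskutti et al., 2010]. The new steps are the inversion of the gradient on the prefix tree, the observation that this gradient lies in a sparse recovery cone, and the construction of the trap.

## 2 Preliminaries

**Notation** $\mathbf M_a$ and $\mathbf M^s$ are a row and a column of $\mathbf M$, and $\|\mathbf M\|_1$ is the sum of its absolute entries. The smallest nonzero eigenvalue and singular value are $\lambda^+_{\min}$ and $\sigma^+_{\min}$. The sigmoid is $\sigma(\cdot)$, and $\operatorname{lse}(\mathbf z)=\log\sum_a e^{z_a}$.

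**Prefix Trees** Each prompt has between $2$ and $n$ responses. They are strings over $[V]$ of length at most $H$, and none is a prefix of another. An end-of-sequence token ensures this.

A *node* is a prompt followed by a prefix of one of its responses. The nodes form one tree per prompt, and the leaves form the set $\mathcal Y$ of responses. We write $s\preceq t$ if $t$ extends $s$, and $sa$ for $s$ followed by token $a$. A *context* is a node that is not a leaf. A *fork* is a context with at least two children.

Let $B$ be the largest number of forks on a root-to-leaf path. Let $n_s$ be the number of leaves $y\succeq s$, and let $\bar n$ be the largest $n_s$ over non-root contexts, or $0$ if there are none. Put

$$\Lambda=\max_{y\in\mathcal Y}\sum_{\substack{s\preceq y\\ s\text{ not a root}}}n_s,\qquad \Lambda_\beta=\Lambda+\frac{\bar n}{2\beta},$$

where $\beta>0$ is the DPO regularization coefficient. Always $B\le\min(H,n-1)$ and $\Lambda\le nH$. For one-token responses, $B=\Lambda_\beta=1$.

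**Parameters of LM** Each of the $S$ contexts has a frozen embedding $\mathbf x_s\in\mathbb R^d$. These are the columns of $\mathbf X\in\mathbb R^{d\times S}$. The unembedding matrix $\mathbf W\in\mathbb R^{V\times d}$ defines

$$\pi_{\mathbf W}(a\mid s)=\operatorname{softmax}(\mathbf W\mathbf x_s)_a,\qquad \pi_{\mathbf W}(y)=\prod_{sa\preceq y}\pi_{\mathbf W}(a\mid s).$$

The reference policy $\pi_{\rm ref}$ has parameters $\mathbf W^{\rm ref}$.

**Direct Preference Optimization** For responses $y,y'$ to the same prompt, $d_{y,y'}\ge0$ is the weight of the preferences for $y$ over $y'$. Not all weights are zero. With implicit rewards $r_y(\mathbf W)=\beta\log(\pi_{\mathbf W}(y)/\pi_{\rm ref}(y))$, the loss is

$$\mathcal L_{\rm DPO}(\mathbf W)=\mathcal L_{\rm BT}(\mathbf r(\mathbf W)),\qquad \mathcal L_{\rm BT}(\mathbf r)=-\sum_{y,y'}d_{y,y'}\log\sigma(r_y-r_{y'}).$$

The comparison graph on $\mathcal Y$ has edge weights $m_{y,y'}=d_{y,y'}+d_{y',y}$ and Laplacian $\mathbf L$.

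## 3 Convergence Rate for Autoregressive DPO

We first show that the gradient in the logits controls the gradient in the rewards. A PL inequality and the convergence rate follow. The proofs are in Appendix B.

### 3.1 PL Inequality and Smoothness of the Autoregressive Loss

Call $\mathbf c\in\mathbb R^{\mathcal Y}$ *balanced* if it sums to zero over the responses of each prompt. Put $c(s)=\sum_{y\succeq s}c_y$, which is zero when $s$ is not a node. For any next-token distributions $\pi(\cdot\mid s)$, define $\mathbf G(\mathbf c,\pi)\in\mathbb R^{V\times S}$ by

$$G_{a,s}=c(sa)-c(s)\,\pi(a\mid s).\tag{2}$$

The vector $\mathbf c=\nabla\mathcal L_{\rm BT}(\mathbf r(\mathbf W))$ is balanced, and the chain rule gives

$$\nabla\mathcal L_{\rm DPO}(\mathbf W)=\beta\,\mathbf G(\mathbf c,\pi_{\mathbf W})\,\mathbf X^\top.\tag{3}$$

Let $\mathbf G_{\mathcal F}$ keep the entries $(a,s)$ for which $s$ is a fork and $sa$ is a node, and set the others to zero.

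**Lemma 3.1.** *For every balanced $\mathbf c$ and every $\pi$,*

$$\|\mathbf c\|_2\le\sqrt B\,\|\mathbf G_{\mathcal F}\|_F\qquad\text{and}\qquad\|\mathbf c\|_1\le\|\mathbf G_{\mathcal F}\|_1.$$

No probability appears in these bounds. By contrast, the Łojasiewicz constant for softmax policy gradient vanishes with the probability of the optimal action [Mei et al., 2020].

The *restricted singular value* $\underline\sigma$ is the largest number such that

$$\|\mathbf G(\mathbf c,\pi)\mathbf X^\top\|_F\ge\underline\sigma\,\|\mathbf G(\mathbf c,\pi)_{\mathcal F}\|_F\quad\text{for all balanced }\mathbf c\text{ and all }\pi.\tag{4}$$

It depends only on the response strings and on $\mathbf X$. If the embeddings are linearly independent, then $\underline\sigma\ge\sigma_{\min}(\mathbf X)$. Section 4 shows that much less is needed.

**Lemma 3.2.** *$\mathcal L_{\rm DPO}$ is $\mu$-smooth on $\mathbb R^{V\times d}$, with $\mu=\beta^2\sigma_{\max}^2(\mathbf X)\,\lambda_{\max}(\mathbf L)\,\Lambda_\beta$.*

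We treat two settings together. The second is that of Chandran et al. [2025].

- **(A) Autoregressive.** The responses and comparison graphs are arbitrary, $\underline\sigma>0$, and $\mathcal L_{\rm BT}$ has a minimizer $\mathbf r^\star$. The last condition holds, for example, when the data are the Bradley-Terry probabilities of any reward.
- **(S) Single token.** Every prompt has the $V$ one-token responses and a connected comparison graph. The matrix $\mathbf X\ne0$ is arbitrary, and $\mathcal L_{\rm DPO}$ has a minimizer $\mathbf W^\star$. Here $\mathbf r^\star=\mathbf r(\mathbf W^\star)$, and $\underline\sigma$ stands for $\sigma^+_{\min}(\mathbf X)$.

Let $\lambda_\star$ be the smallest nonzero eigenvalue of the Laplacian with weights $m_{y,y'}\sigma'(r^\star_y-r^\star_{y'})$. The loss gap and the largest error in a compared reward difference are

$$\Delta(\mathbf W)=\mathcal L_{\rm DPO}(\mathbf W)-\mathcal L_{\rm BT}(\mathbf r^\star),\qquad E(\mathbf W)=\max_{m_{y,y'}>0}\big|(r_y-r_{y'})-(r^\star_y-r^\star_{y'})\big|.$$

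**Theorem 3.3.** *Assume (A) or (S), and let $\gamma=\beta^2\underline\sigma^2\lambda_\star/B$. At every $\mathbf W$,*

$$\|\nabla\mathcal L_{\rm DPO}\|_F^2\ge\frac{\gamma\Delta}{2+E}\ge\frac{\gamma\Delta}{4+2\Delta/\lambda_\star}.$$

*In particular, every stationary point is a global minimizer.*

### 3.2 Analysis of Convergence of Autoregressive DPO

Define

$$\kappa=\frac{\sigma_{\max}(\mathbf X)}{\underline\sigma},\qquad \mathcal K=\frac\mu\gamma=\kappa^2\,B\Lambda_\beta\,\frac{\lambda_{\max}(\mathbf L)}{\lambda_\star}.$$

**Theorem 3.4.** *Assume (A) or (S). Run gradient descent with step size $1/\mu$ from any $\mathbf W^{(0)}$, and let $0<\epsilon<\Delta_0=\Delta(\mathbf W^{(0)})$.*

1. *We have $\Delta(\mathbf W^{(T)})\le\epsilon$ as soon as*
$$T\ge\mathcal K\left(8\log\frac{\Delta_0}\epsilon+\frac{4\Delta_0}{\lambda_\star}\right).$$
2. *The iterates converge linearly to a global minimizer, and the compared reward differences converge linearly to those of $\mathbf r^\star$.*
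3. *Suppose the compared reward differences of $\mathbf r^\star$ and of all iterates lie in $[-2\rho,2\rho]$, and let $c_\rho=(e^\rho+e^{-\rho})^{-2}$. Then it suffices that*
$$T\ge4\kappa^2B\Lambda_\beta\,\lambda_{\max}(\mathbf L)\min\left\{\frac{1+2\rho}{\lambda_\star},\ \frac1{c_\rho\lambda^+_{\min}(\mathbf L)}\right\}\log\frac{\Delta_0}\epsilon.$$

In setting (S), part 3 implies (1). Part 1 removes the hypothesis on the iterates at a cost that does not depend on $\epsilon$. In setting (A) with two responses per prompt, $B\Lambda_\beta\le2H+1/\beta$.

The next result shows that the factors of $\mathcal K$ can all be present at once.

**Proposition 3.5.** *Let $n\ge4$ be a power of two, $H\ge\max(n,1/\beta)$ and $\kappa,w\ge1$. There is an instance of (A) with these $n,H,\kappa$ and with $\lambda_{\max}(\mathbf L)/\lambda_\star=4w$ whose Hessian at a global minimizer satisfies*

$$\frac{\lambda_{\max}(\nabla^2\mathcal L_{\rm DPO})}{\lambda^+_{\min}(\nabla^2\mathcal L_{\rm DPO})}\ge\frac{\kappa^2w\,n(n-1)H}{64}\ge\frac{\mathcal K}{512}.$$

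### 3.3 Convergence rates without a finite optimum

If each prompt has a single label, $\mathcal L_{\rm BT}$ has no minimizer. Gradient descent still approaches the infimum.

**Proposition 3.6.** *Suppose $\underline\sigma>0$ in (4). For any preference weights and any initialization, gradient descent with step size $1/\mu$ satisfies $\mathcal L_{\rm DPO}(\mathbf W^{(T)})-\inf\mathcal L_{\rm BT}=O(1/T)$. The constant depends on the instance and the initialization.*

## 4 The Hidden Dimension Needed for Convergence

Linear independence requires one hidden dimension per context. We now find the order of $d$ that is actually needed.

Let $k_a$ be the number of contexts $s$ for which $sa$ is a node. This is the frequency of token $a$, with shared prefixes counted once. Put $k=\max_ak_a$ and $N=\sum_ak_a$, so that $S\le N\le kV$. The proofs for this section are in Appendices C and D.

### 4.1 Sufficient dimension

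Each column of $\mathbf G$ sums to zero, and its entries at unobserved tokens share one sign. Hence at least half of the $\ell_1$ mass of $\mathbf G$ lies on observed entries, of which each row has at most $k$. So $\mathbf X$ only needs to preserve approximately sparse vectors.

**Lemma 4.1.** *Suppose $\|\mathbf X\mathbf z\|_2\ge\alpha(\|\mathbf z\|_2-\theta\|\mathbf z\|_1)$ for all $\mathbf z\in\mathbb R^S$, where $\alpha>0$ and $0\le4\theta\sqrt k\le1$. Then $\underline\sigma\ge\alpha/(1+4\theta\sqrt N)$.*

**Theorem 4.2.** *Fix the response strings, numbers $\nu,\delta\in(0,1]$, and any matrix $\bar{\mathbf X}$ whose columns have norm at most one. Let $\mathbf X=\bar{\mathbf X}+\nu\boldsymbol\Gamma/\sqrt d$, where $\boldsymbol\Gamma$ has independent standard Gaussian entries. Put $\ell=\log(8V/\delta)$ and suppose*

$$d\ge5000\,k\ell/\nu^2.$$

*Then, with probability at least $1-\delta$,*

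$$\underline\sigma\ge\frac{\nu/4}{1+\sqrt{5000N\ell/(\nu^2d)}}\qquad\text{and}\qquad\sigma_{\max}(\mathbf X)\le\sigma_{\max}(\bar{\mathbf X})+\nu\big(2+\sqrt{N/d}\big).$$

On this one event, the results of Section 3 apply to all reference policies, preference weights and initializations. For purely Gaussian embeddings, $\kappa=O(1+N\ell/d)$. An end-of-sequence token emitted outside a fork can be left out of the frequencies at the cost of a factor four (Appendix C.3).

### 4.2 Necessary dimension

**Theorem 4.3.** *Let $d,k,V\to\infty$ with $d\le10^{-6}k\log V$. There are responses to two prompts, depending only on $k$ and $V$ and with all token frequencies at most $k+3$, with the following property.*

*Draw the embeddings independently from $\mathcal N(0,\mathbf I/d)$. Then $\sigma_{\max}(\mathbf X)/\sigma^+_{\min}(\mathbf X)\to1$ in probability. With probability tending to one, there are $\mathbf W^{\rm ref}$, $\mathbf W^\star$ and preference weights such that:*

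1. *Both comparison graphs are connected, and they have $V+1$ edges in total.*
2. *The preferences are exactly the Bradley-Terry probabilities of $\mathbf r(\mathbf W^\star)$.*
3. *The loss has a local minimum that is not global. Gradient descent from $\mathbf W^{\rm ref}$, with any step size in $(0,1/\mu]$, satisfies $\inf_t\mathcal L_{\rm DPO}(\mathbf W^{(t)})>\mathcal L_{\rm DPO}(\mathbf W^\star)$.*

For Gaussian embeddings, the worst-case threshold is therefore $d=\Theta(k\log V)$. The model in Theorem 4.3 has $Vd$ parameters and only $V+1$ comparisons to fit. Having many more parameters than comparisons is thus not enough.

## 5 Conclusion

Linear convergence of DPO extends to autoregressive responses, although convexity does not. The prefix tree contributes the factor $B\Lambda_\beta$, and a restricted condition number replaces the ordinary one. For Gaussian embeddings, the guarantee holds at the smallest possible order of hidden dimension.

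**Limitations and future work.** The backbone is frozen, the gradients are full-batch, and we report no experiments. We do not claim that the additive term in Theorem 3.4 is optimal, and Proposition 3.5 is not a lower bound for other algorithms. The threshold is a worst-case statement: the reference policy in Theorem 4.3 depends on the embeddings. In natural text a few tokens are very frequent, so $k$ is large. Whether typical pretrained reference policies need less width remains open.

## A Preliminaries for Proofs

We use the following known facts. Below, $\boldsymbol\Gamma\in\mathbb R^{d\times S}$, $\mathbf g\in\mathbb R^d$ and $\mathbf h\in\mathbb R^S$ are independent and standard Gaussian.

**Descent** If $f$ is $\mu$-smooth and $0\le\eta\le1/\mu$, then $f(\mathbf w-\eta\nabla f(\mathbf w))\le f(\mathbf w)-\frac\eta2\|\nabla f(\mathbf w)\|^2$.

**Existence of minimizers** [Ford, 1957] Draw an arc $y\to y'$ whenever $d_{y,y'}>0$. If every connected component is strongly connected, then $\mathcal L_{\rm BT}$ has a minimizer.

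**Gordon's min-max theorem** [in the form of Thrampoulidis et al., 2015] Let $\mathbf z$ and $\mathbf u$ range over unit spheres, and let $\psi$ be continuous. For every $t\in\mathbb R$,

$$\Pr\Big[\min_{\mathbf z}\max_{\mathbf u}\ \mathbf u^\top\boldsymbol\Gamma\mathbf z+\psi(\mathbf z,\mathbf u)<t\Big]\le2\Pr\Big[\min_{\mathbf z}\max_{\mathbf u}\ \mathbf g^\top\mathbf u+\mathbf h^\top\mathbf z+\psi(\mathbf z,\mathbf u)\le t\Big].$$

**Gaussian norms** [Davidson and Szarek, 2001, Laurent and Massart, 2000] We have $\sigma_{\max}(\boldsymbol\Gamma)\le\sqrt S+\sqrt d+t$ except with probability $e^{-t^2/2}$. If $S\ge d$, all $d$ singular values are at least $\sqrt S-\sqrt d-t$ except with the same probability. Also $\Pr[\|\mathbf g\|\le\sqrt d/2]\le e^{-d/8}$.

**Symmetrization and contraction** [Ledoux and Talagrand, 1991] Let $\mathbf x_1,\dots,\mathbf x_h$ be i.i.d. with $\mathbb E\|\mathbf x_s\|^2=1$, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Then

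$$\mathbb E\sup_{\|\mathbf w\|=1}\Big|\sum_s\big(\phi(\mathbf w\cdot\mathbf x_s)-\mathbb E\,\phi(\mathbf w\cdot\mathbf x_s)\big)\Big|\le4\sqrt h.$$

## B Linear Convergence of Autoregressive DPO

### B.1 Proof of Lemma 3.1

For a non-root node $t=sa$, set $(q_t,g_t)=(\pi(a\mid s),G_{a,s})$ if $s$ is a fork, and $(q_t,g_t)=(1,0)$ otherwise. In both cases

$$c(sa)=q_{sa}\,c(s)+g_{sa}.$$

At a fork this is (2). Elsewhere, $s$ and $sa$ have the same leaves. Since $c$ vanishes at the roots, unrolling gives

$$c_y=\sum_{\substack{t\preceq y\\ t\text{ not a root}}}g_t\,Q(y\mid t),\qquad Q(y\mid t)=\prod_{t\prec t'\preceq y}q_{t'}.$$

The values $q$ of the children of any context sum to at most one. Hence $\sum_{y\succeq t}Q(y\mid t)\le1$, and summing over $y$ gives $\|\mathbf c\|_1\le\sum_t|g_t|$.

At most $B$ terms in the formula for $c_y$ are nonzero, so $c_y^2\le B\sum_tg_t^2Q(y\mid t)^2$. Summing over $y$ gives $\|\mathbf c\|_2^2\le B\sum_tg_t^2$. □

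### B.2 Proof of Lemma 3.2

Fix a direction $\mathbf U$ and let $\boldsymbol\Theta=\mathbf U\mathbf X$. Let $\bar\Theta_s$ and $\operatorname{Var}_s$ be the mean and variance of $\Theta_{a,s}$ under $a\sim\pi_{\mathbf W}(\cdot\mid s)$. Set $\bar\Theta_y=0$ at leaves. The first two derivatives of the rewards along $\mathbf U$ are

$$\dot r_y=\beta\sum_{sa\preceq y}(\Theta_{a,s}-\bar\Theta_s),\qquad\ddot r_y=-\beta\sum_{s\prec y}\operatorname{Var}_s.$$

With $\mathbf c=\nabla\mathcal L_{\rm BT}(\mathbf r)$, it follows that

$$\nabla^2\mathcal L_{\rm DPO}[\mathbf U,\mathbf U]=\dot{\mathbf r}^\top\nabla^2\mathcal L_{\rm BT}\,\dot{\mathbf r}-\beta\sum_sc(s)\operatorname{Var}_s.\tag{5}$$

**First term.** We have $0\preceq\nabla^2\mathcal L_{\rm BT}\preceq\mathbf L/4$, and $\mathbf L$ annihilates vectors that are constant on each prompt. Up to such a vector, $\dot r_y=\beta\sum_{t\preceq y}\zeta_t$, where $t$ runs over non-root nodes and $\zeta_{sa}=\Theta_{a,s}-\bar\Theta_{sa}$. By Cauchy-Schwarz,

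$$\sum_y\Big(\sum_{t\preceq y}\zeta_t\Big)^2\le\Lambda\sum_y\sum_{t\preceq y}\frac{\zeta_t^2}{n_t}=\Lambda\sum_t\zeta_t^2\le4\Lambda\|\boldsymbol\Theta\|_F^2.$$

The last step uses $|\bar\Theta_s|\le\|\boldsymbol\Theta^s\|_2$. So the first term lies between $0$ and $\beta^2\lambda_{\max}(\mathbf L)\Lambda\|\boldsymbol\Theta\|_F^2$.

**Second term.** Let $\mathbf 1_s$ be the indicator of the leaves below $s$. Only comparisons with exactly one endpoint below $s$ contribute to $c(s)$, each by at most its weight. Thus $c(s)=0$ at the roots, and at other contexts

$$|c(s)|\le\mathbf 1_s^\top\mathbf L\mathbf 1_s\le\lambda_{\max}(\mathbf L)\,\bar n.$$

Also $\operatorname{Var}_s\le\frac14(\max_a\Theta_{a,s}-\min_a\Theta_{a,s})^2\le\frac12\|\boldsymbol\Theta^s\|_2^2$. So the second term is at most $\frac12\beta\lambda_{\max}(\mathbf L)\bar n\|\boldsymbol\Theta\|_F^2$ in absolute value.

The lemma follows from $\|\boldsymbol\Theta\|_F\le\sigma_{\max}(\mathbf X)\|\mathbf U\|_F$. □

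### B.3 Proof of Theorem 3.3

Let $\mathbf e$ be the orthogonal projection of $\mathbf r-\mathbf r^\star$ onto the range of $\mathbf L$. This projection preserves compared differences, and all gradients of $\mathcal L_{\rm BT}$ lie in that range. Note that $E\le\sqrt2\|\mathbf e\|$.

In setting (S), view $\mathbf e$ as a matrix with one column per prompt. By connectivity,

$$\mathbf e=\beta\mathbf U\mathbf X,\qquad\mathbf U=(\mathbf I-\mathbf 1\mathbf 1^\top/V)(\mathbf W-\mathbf W^\star)\mathbf X\mathbf X^\dagger.$$

The rows of $\mathbf U$ lie in the column space of $\mathbf X$, so $\|\mathbf e\|\ge\beta\underline\sigma\|\mathbf U\|_F$. In this setting $\mathbf G=\mathbf c$. So (3) gives, for every $\mathbf W'$,

$$\langle\nabla\mathcal L_{\rm BT}(\mathbf r(\mathbf W')),\mathbf e\rangle=\langle\nabla\mathcal L_{\rm DPO}(\mathbf W'),\mathbf U\rangle.\tag{6}$$

**Lower bound on $\Delta$.** We have $\langle\nabla\mathcal L_{\rm BT}(\mathbf r^\star),\mathbf e\rangle=0$. In (A) the gradient is zero, and in (S) this is (6) at $\mathbf W^\star$. Taylor's formula gives

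$$\Delta=\sum_{\{y,y'\}}m_{y,y'}(e_y-e_{y'})^2\int_0^1(1-t)\,\sigma'\big(r^\star_y-r^\star_{y'}+t(e_y-e_{y'})\big)\,dt.\tag{7}$$

As in Bach [2010], $|\sigma''|\le\sigma'$ implies $\sigma'(u+v)\ge\sigma'(u)e^{-|v|}$. Moreover,

$$\int_0^1(1-t)e^{-tE}\,dt=\frac{e^{-E}+E-1}{E^2}\ge\frac1{2+E},$$

because $(2+E)e^{-E}+E-2$ vanishes at zero and is nondecreasing. Therefore

$$\Delta\ge\frac{\lambda_\star\|\mathbf e\|^2}{2+E}\ge\frac{\lambda_\star E^2}{2(2+E)}\ge\frac{\lambda_\star(E-2)}2.\tag{8}$$

In particular, $2+E\le4+2\Delta/\lambda_\star$.

**Upper bound on $\Delta$.** With $\mathbf c=\nabla\mathcal L_{\rm BT}(\mathbf r)$,

$$\Delta\le\langle\mathbf c,\mathbf e\rangle\le\frac{\sqrt B}{\beta\underline\sigma}\,\|\nabla\mathcal L_{\rm DPO}(\mathbf W)\|_F\,\|\mathbf e\|.\tag{9}$$

The first inequality is convexity of $\mathcal L_{\rm BT}$. In (A), the second follows from Lemma 3.1, (3) and (4). In (S), it follows from (6).

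Squaring (9) and inserting $\|\mathbf e\|^2\le(2+E)\Delta/\lambda_\star$ proves the theorem. □

### B.4 Proof of Theorem 3.4

Write $\Delta_t=\Delta(\mathbf W^{(t)})$. If some $\Delta_t$ is zero, the iterates stop at a minimizer. Otherwise, descent and Theorem 3.3 give

$$\Delta_{t+1}\le\Delta_t-\frac1{\mathcal K}\cdot\frac{\Delta_t}{8+4\Delta_t/\lambda_\star}=\Delta_t-\frac1{\mathcal K\,\varphi'(\Delta_t)},$$

where $\varphi(x)=8\log x+4x/\lambda_\star$. Since $\varphi$ is concave and increasing, $\varphi(\Delta_{t+1})\le\varphi(\Delta_t)-1/\mathcal K$. For $T$ as in part 1, this gives $\varphi(\Delta_T)\le\varphi(\epsilon)$.

For part 2, the same recursion shows that $\Delta_t$ decays geometrically. Descent gives $\|\mathbf W^{(t+1)}-\mathbf W^{(t)}\|_F^2\le2\Delta_t/\mu$, so the iterates converge linearly to a point with $\Delta=0$. By (8), $E^2\le2(4+2\Delta_0/\lambda_\star)\Delta_t/\lambda_\star$ at step $t$.

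For part 3, we have $E\le4\rho$ along the trajectory. Also, every value of $\sigma'$ in (7) is at least $\sigma'(2\rho)=c_\rho$. Hence $\Delta\ge\frac b2\|\mathbf e\|^2$, where

$$b=\max\big\{\lambda_\star/(1+2\rho),\ c_\rho\lambda^+_{\min}(\mathbf L)\big\}.$$

Combining this with (9) and descent gives $\Delta_{t+1}\le\big(1-\frac{\beta^2\underline\sigma^2b}{4B\mu}\big)\Delta_t$, which proves the claim. □

### B.5 Proof of Proposition 3.5

Take $V=2$ and two prompts with $n$ responses each. All embeddings are orthogonal. They have norm $\kappa$ under the first prompt and norm $1$ under the second. Thus $\mathbf W^{\rm ref}$ can realize any positive next-token probabilities.

For all distinct responses to prompt $i$, set $d_{y,y'}=w_i$, where $w_1=w$ and $w_2=1$. Then $\mathbf W^{\rm ref}$ is a global minimizer, $\lambda_{\max}(\mathbf L)=2wn$ and $\lambda_\star=n/2$.

At $\mathbf W^{\rm ref}$, the second term of (5) vanishes and the Hessian splits over the two prompts. The nonzero eigenvalues for prompt $i$ are those of the quadratic form

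$$\mathbf c\mapsto\tfrac12w_in\beta^2\|\mathbf G(\mathbf c,\pi_{\rm ref})\mathbf X^\top\|_F^2$$

on balanced vectors supported on that prompt. This form is positive definite by Lemma 3.1.

**First prompt.** A response consists of a free token, then $H-\log_2n\ge H/2$ copies of token $1$, then $\log_2n-1$ free tokens. Let $\pi_{\rm ref}$ be uniform, and let $c_y=\pm1$ according to the first token. At least $H$ columns of $\mathbf G$ have squared norm $n^2/8$. Hence $\|\mathbf G\|_F^2/\|\mathbf c\|^2\ge nH/8$.

**Second prompt.** Let $b=n-1$. The responses are the strings $1^b$ and $1^j2$ for $0\le j<b$. Let $\pi_{\rm ref}(1\mid s)=1-1/b$. Take $c_y=1$ on $1^b$ and $c_y=-1/b$ on the other responses. Then $c(1^j)=j/b$, so the column of $\mathbf G$ at $1^j$ has entries $\pm(1/b+j/b^2)$. Hence $\|\mathbf G\|_F^2/\|\mathbf c\|^2\le8/b$. Here $\mathbf G=\mathbf G_{\mathcal F}$, which also shows that $\underline\sigma=1$.

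The ratio of the two Rayleigh quotients is at least $\kappa^2wn(n-1)H/64$. Finally, $B\le n$ and $\Lambda_\beta\le\frac32nH$ give $\mathcal K\le6\kappa^2wn^2H$, and $n-1\ge3n/4$. □

### B.6 Proof of Proposition 3.6

Split $\mathcal L_{\rm BT}=\mathcal L_{\rm in}+\mathcal L_{\rm out}$ into the arcs within and between strongly connected components. By Ford's theorem, $\mathcal L_{\rm in}$ has a minimizer. Put

$$\Delta_{\rm in}=\mathcal L_{\rm in}-\min\mathcal L_{\rm in},\qquad\Delta=\Delta_{\rm in}+\mathcal L_{\rm out}\ge\mathcal L_{\rm BT}-\inf\mathcal L_{\rm BT}.$$

Choose $\mathbf z$ that is constant on each component and drops by at least one along every arc between components. Let $A=\sum d_{y,y'}\sigma(r_{y'}-r_y)$, summed over those arcs, and let $\mathbf c=\nabla\mathcal L_{\rm BT}$. Then

$$A\le-\langle\mathbf c,\mathbf z\rangle=O(\|\mathbf c\|),\qquad\|\nabla\mathcal L_{\rm in}\|\le\|\mathbf c\|+\sqrt2A=O(\|\mathbf c\|).$$

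Suppose $\|\mathbf c\|$ is below a small constant depending on the data. Then every sigmoid in $A$ is at most $1/2$, so $\mathcal L_{\rm out}\le2A$. Convexity and (8), applied to $\mathcal L_{\rm in}$, give

$$\|\nabla\mathcal L_{\rm in}\|^2\ge\frac{\lambda\Delta_{\rm in}}{4+2\Delta_{\rm in}/\lambda}$$

for some $\lambda>0$. Hence $\Delta_{\rm in}=O(\|\mathbf c\|^2)$.

It follows that $\min(\Delta,1)=O(\|\mathbf c\|)$ at every point. By Lemma 3.1, (3) and (4), $\|\mathbf c\|=O(\|\nabla\mathcal L_{\rm DPO}\|_F)$. Descent now gives $\Delta_{t+1}\le\Delta_t-b\min(\Delta_t,1)^2$ for some $b>0$. So $\Delta_t\le1$ after finitely many steps, and from then on $1/\Delta_t$ grows by at least $b$ per step. □

## C Sufficient Dimension

### C.1 Proof of Lemma 4.1

Let $\Omega$ be the set of pairs $(a,s)$ for which $sa$ is a node. Since $\sum_ac(sa)=c(s)$, each column of $\mathbf G$ sums to zero. Its entries outside $\Omega$ equal $-c(s)\pi(a\mid s)$ and so share one sign. Their $\ell_1$ norm is therefore at most that of its entries in $\Omega$. Hence

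$$\|\mathbf G\|_1\le2\sum_{(a,s)\in\Omega}|G_{a,s}|\le2\sum_a\sqrt{k_a}\,\|\mathbf G_a\|_2.\tag{10}$$

Let $b_a=\|\mathbf G_a\mathbf X^\top\|_2/\alpha$. By hypothesis, $\|\mathbf G_a\|_2\le b_a+\theta\|\mathbf G_a\|_1$. Inserting this in (10) gives

$$\|\mathbf G\|_1\le2\sqrt N\|\mathbf b\|_2+2\theta\sqrt k\,\|\mathbf G\|_1,$$

so $\|\mathbf G\|_1\le4\sqrt N\|\mathbf b\|_2$. Consequently,

$$\|\mathbf G_{\mathcal F}\|_F\le\|\mathbf G\|_F\le\|\mathbf b\|_2+\theta\|\mathbf G\|_1\le(1+4\theta\sqrt N)\,\|\mathbf G\mathbf X^\top\|_F/\alpha.\qquad\square$$

### C.2 Proof of Theorem 4.2

Let $t=\sqrt{2\ell}$. A centered Gaussian $\xi$ of variance at most one satisfies $\Pr[|\xi|>x]\le e^{-x^2/2}$. Hence

$$\mathbb E(|\xi|-t)_+^2\le\int_0^\infty2xe^{-(t+x)^2/2}\,dx\le2e^{-\ell}.$$

Let $\boldsymbol\xi\in\mathbb R^S$ have such coordinates, which may be dependent. Since $S\le kV$, we have $\mathbb E\sum_s(|\xi_s|-t)_+^2\le k\delta/4$. By Markov's inequality, this sum is at most $4k$ except with probability $\delta/16$. In that case

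$$|\boldsymbol\xi^\top\mathbf z|\le t\|\mathbf z\|_1+2\sqrt k\quad\text{for all unit vectors }\mathbf z.\tag{11}$$

Take $\mathbf g,\mathbf h$ as in Appendix A. Except with probability $3\delta/16$, both $\mathbf h$ and $\bar{\mathbf X}^\top\mathbf g$ satisfy (11), and $\|\mathbf g\|>\sqrt d/2$. Then, for $\mathbf u=\mathbf g/\|\mathbf g\|$ and every unit $\mathbf z$,

$$\frac\nu{\sqrt d}(\mathbf g^\top\mathbf u+\mathbf h^\top\mathbf z)+\mathbf u^\top\bar{\mathbf X}\mathbf z+\frac{3t}{\sqrt d}\|\mathbf z\|_1>\frac\nu2-6\sqrt{\frac kd}\ge\frac\nu4.$$

Gordon's theorem and homogeneity now give, except with probability $3\delta/8$,

$$\|\mathbf X\mathbf z\|_2\ge\frac\nu4\|\mathbf z\|_2-\frac{3t}{\sqrt d}\|\mathbf z\|_1\quad\text{for all }\mathbf z.$$

Apply Lemma 4.1 with $\alpha=\nu/4$ and $\theta=12t/(\nu\sqrt d)$. This is allowed because $16\theta^2=4608\,\ell/(\nu^2d)\le1/k$. The bound on $\sigma_{\max}(\mathbf X)$ fails with probability at most $e^{-d/2}\le\delta/16$. □

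### C.3 End-of-sequence tokens

Call a context *terminal* if its only child is a leaf. By (2) and Lemma 3.1, the terminal columns of $\mathbf G$ have total $\ell_1$ norm at most $2\|\mathbf c\|_1\le2\|\mathbf G_{\mathcal F}\|_1$.

Let $k_a'$ count only non-terminal contexts. Then (10) holds with $4k_a'$ in place of $k_a$. There are no more leaves than children of forks, so $S\le2\sum_ak'_a$. Both proofs above therefore remain valid with the frequencies $4k'_a$.

## D Necessary Dimension

We prove Theorem 4.3. Tokens $1$ and $2$ will affect most comparisons only through the softmax normalizers, so these comparisons cannot tell the two tokens apart. We show that they can nevertheless force the two tokens to have different logits at one context. This separates the good solutions into two regions, and two further comparisons make one region worse than the other.

### D.1 The instance

Let $q=V-2$ and $h=kq$. Let $a_1,\dots,a_h$ contain each of the tokens $3,\dots,V$ exactly $k$ times.

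- The first prompt has embedding $\mathbf u$ and responses $(4)$ and $y^\circ=(3,a_1,\dots,a_h)$. Token $a_s$ is emitted at a context with embedding $\mathbf x_s$.
- The second prompt has embedding $\mathbf u'$ and responses $(4)$ and $(3,a)$ for $a\in[V]$. Its context $(3)$ has embedding $\mathbf x_0$.

All token frequencies are at most $k+3$. Since $h/d\ge10^6q/\log V\to\infty$, the condition number of $\mathbf X$ tends to one by Appendix A.

Write $\mathbf w_a$ for the rows of $\mathbf W$. Adding one vector to all rows does not change the policy, so we normalize $\mathbf w_3=0$. Put $\|\mathbf W\|_*=\max_a\|\mathbf w_a\|$. Sums over $s$ below run from $1$ to $h$. We use the log-odds

$$f(\mathbf W)=\log\frac{\pi_{\mathbf W}((4))}{\pi_{\mathbf W}(y^\circ)}=\mathbf w_4\cdot\mathbf u+\sum_s\big(\operatorname{lse}(\mathbf W\mathbf x_s)-\mathbf w_{a_s}\cdot\mathbf x_s\big)$$

under the first prompt, and

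$$g(\mathbf W)=\log\frac{\pi_{\mathbf W}((4))}{\pi_{\mathbf W}((3,3))}=\mathbf w_4\cdot\mathbf u'+\operatorname{lse}(\mathbf W\mathbf x_0),\qquad z_a(\mathbf W)=\log\frac{\pi_{\mathbf W}((3,a))}{\pi_{\mathbf W}((3,3))}=\mathbf w_a\cdot\mathbf x_0$$

under the second. Both $f$ and $g$ are convex and invariant under swapping $\mathbf w_1$ and $\mathbf w_2$.

Let $\chi=h/\sqrt{2\pi d}$, which tends to infinity. The symbols $o(\cdot)$ and $O(\cdot)$ hold in probability, and "w.h.p." means with probability tending to one.

### D.2 Growth of the log-odds

**Lemma D.1.** *W.h.p., $f(\mathbf W)\ge0.94\,\chi\|\mathbf W\|_*$ for all $\mathbf W$ with $\mathbf w_3=0$.*

*Proof.* Let $\Psi(\mathbf W)=\sum_s\max_a\mathbf w_a\cdot\mathbf x_s$, and let $\mathbf b_a=\sum_{s:a_s=a}\mathbf x_s$ for $a\ge3$. We prove that, uniformly in $\mathbf W$,

$$\Psi(\mathbf W)\ge(1-o(1))\,\chi\|\mathbf W\|_*,\tag{12}$$

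$$\Psi(\mathbf W)\ge20\sum_{a\ge3}\mathbf w_a\cdot\mathbf b_a-o(\chi)\|\mathbf W\|_*.\tag{13}$$

Since $f\ge\Psi-\sum_a\mathbf w_a\cdot\mathbf b_a-\|\mathbf u\|\|\mathbf W\|_*$, these give $f\ge(0.95-o(1))\chi\|\mathbf W\|_*$.

**Proof of (12).** As $\mathbf w_3=0$, we have $\Psi(\mathbf W)\ge\sum_s(\mathbf w_a\cdot\mathbf x_s)_+$ for every $a$. For a unit vector $\mathbf w$, the sum $\sum_s(\mathbf w\cdot\mathbf x_s)_+$ has mean $\chi$. By Appendix A, its largest deviation over unit vectors is $O(\sqrt h)=o(\chi)$.

**Proof of (13).** We approximate each $20\mathbf b_a$ by a nonnegative combination of the $\mathbf x_s$, using each $\mathbf x_s$ with total weight at most one.

Let $\tau=80/\sqrt k$, which is eventually at most $1/2$. Let $p$ be the probability that a uniform unit vector in $\mathbb R^d$ has first coordinate at least $\tau$. The direction of a standard Gaussian $\boldsymbol\xi$ has this property if $\xi_1\ge2\tau\sqrt d$ and $\sum_{i>1}\xi_i^2\le3d$. Also $\Pr[\xi_1\ge x]\ge e^{-x^2-1}/\sqrt{2\pi}$ for $x\ge0$. Thus, for an absolute constant $c>0$,

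$$p\ge c\,e^{-4\tau^2d}\ge c\,V^{-0.03}.\tag{14}$$

For $a\ge3$, let $I_{a,s}$ indicate that $a_s\ne a$ and that the cosine of the angle between $\mathbf b_a$ and $\mathbf x_s$ is at least $\tau$. When $a_s\ne a$, these two vectors are independent. By rotation invariance,

$$\mathbb E[I_{a,s}\mathbf x_s\mid\mathbf b_a]=p\,\bar\tau\,\frac{\mathbf b_a}{\|\mathbf b_a\|}$$

for a constant $\bar\tau\ge\tau\,\mathbb E\|\mathbf x_s\|\ge\tau/2$. Define

$$\omega_a=\frac{20\|\mathbf b_a\|}{k(q-1)p\bar\tau},\qquad P_{a,s}=\omega_aI_{a,s}.$$

Since $\mathbb E\|\mathbf b_a\|^2=k$ and $k\bar\tau^2\ge1600$,

$$\mathbb E\,\omega_a^2\le\frac1{4(q-1)^2p^2}.\tag{15}$$

Given $\mathbf b_a$, the sum $\sum_sP_{a,s}\mathbf x_s$ has mean $20\mathbf b_a$ and total variance at most $\omega_a^2hp$. By (15) and (14),

$$\mathbb E\sum_a\Big\|\sum_sP_{a,s}\mathbf x_s-20\mathbf b_a\Big\|\le\sqrt{h/p}=\chi\sqrt{\frac{2\pi d}{hp}}=o(\chi).\tag{16}$$

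Given $\mathbf x_s$, the load $\sum_aP_{a,s}$ is a sum of $q-1$ independent terms. The norm and direction of $\mathbf b_a$ are independent. So by (15), the load has mean at most $1/2$ and variance at most $1/(4(q-1)p)$.

Let $\mathcal O$ be the set of $s$ whose load exceeds one. Chebyshev's inequality gives $\mathbb E|\mathcal O|\le h/((q-1)p)$. Also $\mathbb E\sum_a\omega_a\le1/p$ and $\sigma_{\max}(\mathbf X)=O(\sqrt{h/d})$. Hence

$$\sum_a\Big\|\sum_{s\in\mathcal O}P_{a,s}\mathbf x_s\Big\|\le\sigma_{\max}(\mathbf X)\sqrt{|\mathcal O|}\sum_a\omega_a=O\Big(\frac\chi{\sqrt{qp^3}}\Big)=o(\chi).\tag{17}$$

Every term of $\Psi$ is nonnegative, and the load is at most one outside $\mathcal O$. Therefore

$$\Psi(\mathbf W)\ge\sum_{a\ge3}\mathbf w_a\cdot\sum_{s\notin\mathcal O}P_{a,s}\mathbf x_s.$$

Together with (16) and (17), this proves (13). □

### D.3 Breaking the symmetry

For $R>0$, define

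$$\mathcal C_R=\{\mathbf W:\ \mathbf w_3=0,\ \ z_a(\mathbf W)=0\text{ for }a\ge4,\ \ f(\mathbf W)\le\chi R\}.$$

This set is convex and invariant under the swap. On the event of Lemma D.1 it is compact, and its points satisfy $\|\mathbf W\|_*\le R/0.94$.

**Lemma D.2.** *W.h.p., for all sufficiently large $R$, the set $\mathcal C_R$ is nonempty and every maximizer of $g$ on it has $z_1\ne z_2$.*

*Proof.* Let $\mathbf u''$ be the component of $\mathbf u'$ orthogonal to $\mathbf x_0$. The vectors $\mathbf x_0$, $\mathbf u'$ and $\mathbf u''$ have norm $1+o(1)$.

**Tokens 1 and 2 dominate at a maximizer.** Let $\mathbf U$ have first row $\mathbf x_0$, fourth row $\mathbf u''$ and all other rows zero. For $t>0$,

$$f(t\mathbf U)\le h\log V+t\Big(\mathbf u''\cdot(\mathbf u-\mathbf b_4)+\sum_s\max\{0,\ \mathbf x_0\cdot\mathbf x_s,\ \mathbf u''\cdot\mathbf x_s\}\Big).$$

Independent standard Gaussians satisfy $\mathbb E\max(0,\xi_1,\xi_2)=(1+1/\sqrt2)/\sqrt{2\pi}$. Given $\mathbf x_0$ and $\mathbf u'$, the bracket therefore has mean $(1+1/\sqrt2+o(1))\chi$ and variance $O(h/d)=o(\chi^2)$. So w.h.p., for all $t>0$,

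$$f(t\mathbf U)\le h\log V+1.71\,\chi t,\qquad g(t\mathbf U)\ge t(\|\mathbf u''\|^2+\|\mathbf x_0\|^2)\ge1.99\,t.$$

For large $R$, the choice $t=(R-h\log V/\chi)/1.71$ gives a point of $\mathcal C_R$ with $g\ge1.15R$.

On $\mathcal C_R$ we have $\mathbf w_4\cdot\mathbf u'\le1.08R$. Hence every maximizer satisfies

$$\log(q+e^{z_1}+e^{z_2})=\operatorname{lse}(\mathbf W\mathbf x_0)\ge0.07R.$$

At a maximizer, tokens $1$ and $2$ thus have total probability $p_0\ge1-qe^{-0.07R}$ at the context $\mathbf x_0$.

**A symmetric point can be improved.** Suppose a maximizer $\mathbf W$ has $z_1=z_2$. Averaging it with its swap keeps it in $\mathcal C_R$ and leaves $g$ unchanged. So we may assume $\mathbf w_1=\mathbf w_2$.

Let $\mathbf v=\mathbf x_0/\|\mathbf x_0\|^2$. Obtain $\mathbf W'$ by adding $\mathbf v$ to $\mathbf w_1$ and subtracting it from $\mathbf w_2$. At an embedding $\mathbf x$ where the two tokens have total probability $p'$, the value of $\operatorname{lse}$ rises by

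$$\log\big(1-p'+p'\cosh(\mathbf v\cdot\mathbf x)\big)\le\tfrac12(\mathbf v\cdot\mathbf x)^2.$$

We have $\sum_s(\mathbf v\cdot\mathbf x_s)^2=(1+o(1))h/d$, $\mathbf v\cdot\mathbf x_0=1$ and $\log\cosh1>0.43$. So w.h.p., for large $R$,

$$f(\mathbf W')\le\chi R+h/d,\qquad g(\mathbf W')\ge g(\mathbf W)+0.4.$$

Let $\varepsilon=2h/(d\chi R)$ and $\mathbf W''=(1-\varepsilon)\mathbf W'$. For large $R$, we have $\varepsilon<1$ and $f(0)=h\log V\le\chi R/2$. Convexity gives

$$f(\mathbf W'')\le(1-\varepsilon)(\chi R+h/d)+\varepsilon\chi R/2\le\chi R,$$

so $\mathbf W''\in\mathcal C_R$. The function $g$ is Lipschitz in $\|\cdot\|_*$ with constant $\|\mathbf u'\|+\|\mathbf x_0\|\le3$, and $\|\mathbf W'\|_*\le2R$. Therefore

$$g(\mathbf W'')\ge g(\mathbf W)+0.4-6\varepsilon R=g(\mathbf W)+0.4-12\sqrt{2\pi/d}.$$

For large $d$, this contradicts the maximality of $\mathbf W$. □

### D.4 Proof of Theorem 4.3

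Fix embeddings and a value of $R$ for which Lemmas D.1 and D.2 hold. By symmetry, $g$ has a maximizer on $\mathcal C_R$ with $z_1>z_2$. Call it $\mathbf W^{\rm ref}$, and let $\mathbf W^\star$ be its swap.

Compare the two responses of the first prompt. Under the second prompt, compare $(3,3)$ with every other response. Both graphs are connected, and there are $V+1$ edges. Their log-odds are $f$, $g$ and $z_a$ for $a\ne3$.

Call the edges for $z_1$ and $z_2$ *light* and give them weight $1$. Call the others *heavy* and give them weight $M$. Set

$$d_{y,y'}=m_{y,y'}\,\sigma\big(r_y(\mathbf W^\star)-r_{y'}(\mathbf W^\star)\big).$$

Parts 1 and 2 hold by construction. Moreover,

$$\mathcal L_{\rm DPO}(\mathbf W)-\mathcal L_{\rm DPO}(\mathbf W^\star)=M\,D_{\rm heavy}(\mathbf W)+D_{\rm light}(\mathbf W),$$

where each $D$ sums the Kullback-Leibler divergences between the true and predicted preferences over its edges. Neither depends on $M$.

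The heavy log-odds are invariant under the swap. So $D_{\rm heavy}(\mathbf W)=0$ exactly when $f$, $g$ and $z_4,\dots,z_V$ take the same values at $\mathbf W$ as at $\mathbf W^{\rm ref}$. Every such $\mathbf W$ maximizes $g$ on $\mathcal C_R$. By Lemma D.2, $D_{\rm heavy}$ is positive on the hyperplane $\{z_1=z_2\}$. By Lemma D.1, it tends to infinity with $\|\mathbf W\|_*$. It therefore has a positive minimum on that hyperplane. Choose $M$ so large that the loss everywhere on the hyperplane exceeds $\mathcal L_{\rm DPO}(\mathbf W^{\rm ref})$.

The loss attains its minimum over the half-space $\{z_1\ge z_2\}$, and it does so off the boundary. This gives a local minimum. It is not global, because $z_1(\mathbf W^\star)<z_2(\mathbf W^\star)$ makes $D_{\rm light}$ positive throughout the half-space.

Finally, by descent, the loss is at most $\mathcal L_{\rm DPO}(\mathbf W^{\rm ref})$ on every segment joining consecutive iterates. No such segment meets the hyperplane. All iterates therefore remain in $\{z_1>z_2\}$, where the loss is at least its value at the non-global local minimum. □
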